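\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\cen}{\mathbf{c}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{Order-Optimal Input-Constrained Spatiotemporal Tubes\\ among Overlapping Adversarial Obstacles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot must reach a target and stay there while avoiding $N$ balls of radii $r_1,\dots,r_N$ in $\R^n$, $n\ge2$. The balls have speed at most $v_o$ and are otherwise arbitrary: they may overlap, pursue the robot and enter the target. We determine how much room this task needs. Suppose that the robot starts at rest, observes the current obstacle positions, has acceleration limit $a$, and may use speeds of order $\log^2N$ in the natural units of the problem. Then the least margin (initial clearance and target radius) that guarantees success equals
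\[
\Big(\sum_{i=1}^N\big(r_i+v_o^2/a\big)^{n-1}\Big)^{1/(n-1)}
\]
up to a factor depending only on $n$. This order is attained by a multiscale spatiotemporal tube. A saturated model-free controller keeps an unknown, fully actuated Euler--Lagrange system inside the tube under a torque condition that can be checked offline. For identical obstacles and $n\ge3$ we also find a speed threshold. The least margin is $N^{1/(n-1)+o(1)}$ if the speed limit of the robot grows faster than $\sqrt{\log N}$, and it is at least $N^{1-o(1)}$ if the limit is $o(\sqrt{\log N})$.
\end{abstract}

\section{Introduction}
A safety certificate for a robot in a dynamic environment must relate the strength of its actuators to the number, size and speed of the obstacles. Ideally the relation can be checked before deployment, assumes no cooperation from the obstacles, and fails only when no controller could succeed.

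Control barrier functions handle input limits \cite{ICCBF,ELCBF} and adversarial obstacle maneuvers \cite{Sah}. Velocity obstacles can certify safety over an infinite horizon \cite{WuHow}, and reactive laws guarantee progress among suitably spaced obstacles \cite{Matveev}. These results are sufficient conditions. They do not determine how the required actuation grows when many obstacles act together.

Spatiotemporal tubes (STTs) reduce a reach-avoid-stay task for an unknown system to the design of a moving ball \cite{STTReal}. Our starting point is the work of Upadhyay, Das and Jagtap \cite{UDJ}, who gave offline conditions under which a torque-limited Euler--Lagrange system can follow such a tube. They make two assumptions on the environment. The obstacles remain separated, so that the tube meets one at a time, and from some time onward they all stay away from the tube. They suggest merging obstacles that come too close. However, the merged ball may contain the robot, and a chain of $N$ unit balls merges into a ball of radius $N$. Their setting thus raises a basic question: what can a robot with bounded \emph{acceleration} guarantee against obstacles with bounded \emph{speed}, when both assumptions are dropped?

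Related questions have been studied for evaders without inertia. A faster evader can avoid exact coincidence with any finite number of pursuers \cite{Chernousko,Ibragimov}. Pursuers of positive size are harder to avoid. Balister, Bollob\'as, Narayanan and Shaw \cite{BBNS} showed that a sufficiently fast robber evades $N$ cops on a planar grid of side $N^{O(\log\log N)}$, and Gillott \cite{Gillott} improved their bounds. Kinnersley and Townsend \cite{KT} treated grids in two and more dimensions for a robber of infinite speed, against whom the cops are static during each move.

We show that a robot with bounded acceleration does as well, up to a constant factor, as the static geometry allows. An obstacle of radius $r_i$ behaves like one of radius $r_i+v_o^2/a$, and the obstacles can prevent the task only if, at this size, they are enough to wall in a region comparable to the available margin. The contributions are as follows.
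\begin{enumerate}
\item Let $L=\big(\sum_i(r_i+v_o^2/a)^{n-1}\big)^{1/(n-1)}$ and $\ell=LN^{-1/(n-1)}$. We construct a causal STT with acceleration at most $a$ and speed $O(\sqrt{a\ell}\log^2 (2N))$ that solves the task from rest whenever the initial clearance and the target radius are at least $C(n)L$. The arrival time is known in advance (Theorem~\ref{thm:tube}).
\item We keep an unknown, fully actuated Euler--Lagrange system in this tube within its input limits, under an offline torque condition (Theorem~\ref{thm:EL}).
\item We prove that no strategy with acceleration at most $a$ succeeds when the target radius is below $L/C(n)$ (Theorem~\ref{thm:acc}).
\item For identical obstacles and $n\ge3$, we show that $\sqrt{\log N}$ is the threshold order of speed for attaining the exponent $1/(n-1)$ (Theorem~\ref{thm:main}).
\end{enumerate}

The main idea is to write the position of the tube at each future time as a sum of digits, which are chosen from coarse to fine as that time approaches. Inertia permits a displacement $B$ to be chosen only about $\sqrt B$ time units in advance, which is too late for an obstacle to react. An obstacle can therefore hit the tube for at most one string of digits, exactly as if it were static.

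We borrow several tools. Hierarchical evasion goes back to the angel problem \cite{BL,Kutz} and is used in \cite{BBNS}. Our choices are made by the conditional expectation method of Erd\H{o}s and Selfridge \cite{ES}. The speed is reduced by orthogonal perturbations, as in Nash's construction \cite{Nash}. The lower bound on speed uses a discrete square function estimate of the type in \cite{Dorronsoro}. The tracking step combines the bounded transformation of \cite{UDJ} with the standard energy argument of \cite{SlotineLi}.

\section{Preliminaries and Problem Formulation}
\subsection{Notations}
Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, $\B(c,r)$ for a closed ball, and $[p;q]$ for the integers from $p$ to $q$. The letter $C$ denotes a positive constant that depends only on $n$ and may change from line to line. Numbered constants are fixed and depend only on $n$. Constants with subscript $\varepsilon$ may also depend on $\varepsilon$. Bounds on derivatives of Lipschitz functions hold almost everywhere.

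\subsection{System Definition}
The plant is the Euler--Lagrange system
\begin{equation}\label{eq:EL}
M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad x\in\R^n,\qquad |\tau_k|\le\bar\tau_k\quad(k\in[1;n]).
\end{equation}
Here $M$ is continuously differentiable, $V$ and $G$ are locally Lipschitz, and $d$ is measurable and bounded. The controller does not know these functions.

\begin{assumption}\label{ass:M}
The matrix $M(x)$ is symmetric with eigenvalues in $[\underline m,\overline m]$, where $\underline m>0$. Its derivative in any unit direction has operator norm at most $m'$. The constants $\underline m,\overline m,m'$ are known.
\end{assumption}

\subsection{Problem Formulation}
The unsafe set is $\U(t)=\bigcup_{i=1}^N\B(o_i(t),r_i)$, where $r_i>0$ and each $o_i$ is $v_o$-Lipschitz, with $v_o>0$.

\begin{definition}[FT-RAS task]
Let $s,\eta\in\R^n$ and $d_S,d_T>0$. An obstacle motion is \emph{admissible} if $\U(0)\cap\B(s,d_S)=\emptyset$. A path $x$ satisfies the \emph{finite-time reach-avoid-stay} (FT-RAS) task if $x(t)\notin\U(t)$ for all $t\ge0$ and $x(t)\in\B(\eta,d_T)$ for all sufficiently large $t$.
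\end{definition}

\begin{definition}
Let $a>0$ and $\bar v\in(0,\infty]$. An \emph{$(a,\bar v)$-strategy} assigns to each admissible motion a path $x$ with Lipschitz velocity such that
\[
x(0)=s,\qquad \dot x(0)=0,\qquad |\ddot x|\le a,\qquad|\dot x|\le\bar v .
\]
The assignment must be \emph{causal}: the path on $[0,t]$ depends only on the obstacle motion on $[0,t]$. The strategy \emph{succeeds} if the FT-RAS task is satisfied for every admissible motion.
\end{definition}

\begin{problem}\label{prob}
Determine the \emph{critical margin} $D^*(a,\bar v)$, the infimum of those $D$ for which a successful $(a,\bar v)$-strategy exists for all $s,\eta$ with $d_S=d_T=D$. Realize a margin of this order on the unknown system \eqref{eq:EL}.
\end{problem}

The answer involves the lengths
\begin{equation}\label{eq:L}
\ell_i=r_i+\frac{v_o^2}{a},\qquad L=\Big(\sum_{i=1}^N\ell_i^{\,n-1}\Big)^{1/(n-1)},\qquad \ell=L\,N^{-1/(n-1)}.
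\end{equation}
Note that $L\ge\ell\ge v_o^2/a$. Our STT is the moving ball $\Gamma(t)=\B(\cen(t),\ell)$.

\section{Designing Spatiotemporal Tubes}
The center $\cen$ is the sum of a nominal motion from $s$ to $\eta$ and a bounded evasive motion. We first construct the evasive motion in normalized units.

\subsection{Preliminaries of STT Design}
In Sections 3.1--3.3 the obstacles are points $o_1,\dots,o_N$ with $1$-Lipschitz motions and arbitrary initial positions. A path $y$ is \emph{hit} at time $t$ if $|y(t)-o_i(t)|\le1$ for some $i$.

\begin{definition}
Let $R,W,A\ge1$. An \emph{$(R,W,A)$-generator} for $N$ points is a causal rule that produces a smooth path $y$ with
\[
y(0)=\dot y(0)=0,\qquad |y|\le R,\qquad|\dot y|\le W,\qquad|\ddot y|\le A,
\]
which is not hit at any time $t\ge R$, however the points move.
\end{definition}

Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[0,1]$ and vanishes outside $(-1,2)$. Take time steps $T_0=1,T_1,\dots,T_J$ with $T_{j+1}\ge2T_j$, and a base path $Y_{J+1}$. For $j=J,\dots,0$ put
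\begin{equation}\label{eq:y}
y_j(t)=\sum_{k\ge1}\chi(t/T_j-k)\,\xi_{j,k},\qquad Y_j=Y_{j+1}+y_j,\qquad y=Y_0 .
\end{equation}
At most three terms of $y_j$ are nonzero at any time.

\emph{Decision $(j,k)$} selects $\xi_{j,k}$ from a finite set of options. It is taken at time $t_{j,k}=(k-1)T_j$, and it affects $y$ only at later times. Simultaneous decisions are taken in order of decreasing level $j$. A choice that has not yet been made is \emph{open}.

The coefficient of $\xi_{j,k}$ equals $1$ on the \emph{window} $I_{j,k}=[kT_j,(k+1)T_j)$. For $t\ge T_J$, let $\theta_j(t)=t_{j,k}$, where $k$ is determined by $t\in I_{j,k}$. Then
\begin{equation}\label{eq:order}
T_j\le t-\theta_j(t)<2T_j,\qquad\text{and hence}\qquad \theta_J(t)<\dots<\theta_0(t)<t .
\end{equation}

The decisions are guided by \emph{risks} $\Phi_m\ge0$, $m\ge1$. The risk $\Phi_m$ is a function of the time, the choices made so far and the current positions of the points. It is defined from just before decision $(J,m)$ until the end of $I_{J,m}$.

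\begin{lemma}\label{lem:select}
Suppose that the following hold for every $m\ge1$ and every history.
\begin{itemize}
\item[(R1)] $\Phi_m\le1/8$ just before decision $(J,m)$.
\item[(R2)] $\Phi_m$ does not increase between decisions.
\item[(R3)] At each decision, the mean of the new value of $\Phi_m$ over the options is at most its old value.
\item[(R4)] If $y$ is hit during $I_{J,m}$, then $\Phi_m\ge1$ at some instant of $I_{J,m}$.
\end{itemize}
Put $\Phi_0=0$. At each decision in $[mT_J,(m+1)T_J)$, $m\ge0$, take the first option that minimizes $\Phi_m+2\Phi_{m+1}$. Then $y$ is not hit at any time $t\ge T_J$.
\end{lemma}

\begin{proof}
We show by induction that $\Phi_m\le1/4$ just before decision $(J,m+1)$, which is the first decision at time $mT_J$. This is trivial for $m=0$. If it holds for $m$, then $\Phi_m+2\Phi_{m+1}\le1/2$ at that instant by (R1). By (R2) and (R3), this bound persists on $[mT_J,(m+1)T_J)$. Hence $\Phi_{m+1}\le1/4$ on that interval, and (R2) gives the claim for $m+1$. Moreover $\Phi_m\le1/2$ on that interval, so for $m\ge1$ it contains no hit by (R4).
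\end{proof}

\subsection{STT Center with Optimal Margin}
\begin{proposition}\label{prop:A}
For every $N\ge1$ there is a generator with
\[
R\le CN^{1/(n-1)},\qquad W\le C\log^2(2N),\qquad A\le C .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: scales.} The integer $J\ge0$ is chosen in Step 3, and no constant depends on it. Put
\[
w_j=\min\Big\{(3/2)^j,\ \max\big\{J+1,\ (J+1)^2(3/2)^{j-J}\big\}\Big\},\qquad T_j=4^j/w_j .
\]
Then $w_0=1$ and $1\le w_{j+1}/w_j\le3/2$, so $T_0=1$ and $T_{j+1}\ge2T_j$. We have $1/w_j\le(2/3)^j+1/(J+1)$ and $w_j^2/4^j\le(9/16)^j$. Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{j=0}^J\frac1{w_j}\le4,\qquad \sum_{j=0}^J\frac{w_j^2}{4^j}\le3,\qquad
\sum_{j=0}^Jw_j\le\min\{3(3/2)^J,\,4(J+1)^2\}\le4w_J .
\end{equation}
Define amplitudes recursively by
\begin{equation}\label{eq:B}
B_j=3+2T_j+3\sum_{l<j}B_l .
\end{equation}
Since $B_0=3+2T_0$ and $B_j\le4B_{j-1}+2T_j$, we get $4^{-j}B_j\le3+2\sum_{l\le j}1/w_l\le11$.

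Take $Y_{J+1}=0$, and let the options for $\xi_{j,k}$ be the $4^n$ vectors of $B_j\{-3,-1,1,3\}^n$. Whatever the choices, $y(0)=\dot y(0)=0$, and \eqref{eq:sums} gives
\begin{equation}\label{eq:boundsA}
|y|\le C4^J,\qquad|\dot y|\le C\sum_j\frac{B_j}{T_j}\le Cw_J,\qquad|\ddot y|\le C\sum_j\frac{B_j}{T_j^2}\le C .
\end{equation}

\textbf{Step 2: risks.} Since $w_JT_J=4^J$, we can split $I_{J,m}$ in advance into at most $C_14^J$ equal half-open pieces, on each of which every $y-o_i$ varies by at most $1$. Let $S_m$ be the set of their left endpoints. A hit during $I_{J,m}$ implies
\begin{equation}\label{eq:near}
|y(\sigma)-o_i(\sigma)|_\infty\le2\quad\text{for some $i$ and some $\sigma\in S_m$.}
\end{equation}

Fix $\sigma\in S_m$. Its \emph{digits} are the vectors $\zeta_j=\xi_{j,k}$ with $\sigma\in I_{j,k}$. We can write
\[
y(\sigma)=b+\sum_{j=0}^J\zeta_j,
\]
where $b$ is a fixed linear combination of other choices, at most two on each level. By \eqref{eq:order}, the digits are chosen in the order $\zeta_J,\dots,\zeta_0$.

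Consider an instant $t\le\sigma$ at which exactly $h$ digits, namely $\zeta_0,\dots,\zeta_{h-1}$, are open. Define
\begin{equation}\label{eq:phi}
\phi_{i,\sigma}=4^{-nh}\;\mathbb P\bigg(\Big|b+\sum_{l\ge h}\zeta_l-o_i(t)\Big|_\infty\le2+(\sigma-t)+3\sum_{l<h}B_l\bigg).
\end{equation}
The probability refers only to the open choices in $b$, taken independent and uniform. The observed position $o_i(t)$ is held fixed. Let
\[
\Phi_m=\sum_{i=1}^N\ \sum_{\sigma\in S_m,\ \sigma\ge t}\phi_{i,\sigma}.
\]

\textbf{Step 3: verification.} Just before decision $(J,m)$ we have $h=J+1$ for all $\sigma\in S_m$. Hence $\Phi_m\le C_1N4^{-(n-1)J}$. Let $J\ge0$ be the least integer with $4^{(n-1)J}\ge8C_1N$. Then (R1) holds.

While a time $\Delta$ elapses without a decision, $o_i$ moves by at most $\Delta$ and the right side of the inequality in \eqref{eq:phi} decreases by $\Delta$. The later event therefore implies the earlier one. Dropping the terms with $\sigma<t$ cannot increase $\Phi_m$. This proves (R2).

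For (R3), fix $i$ and $\sigma$. A decision that does not select a digit of $\sigma$ preserves the mean of $\phi_{i,\sigma}$. Now consider the decision that selects $\zeta_j$, where $j=h-1$. After it, the right side of the inequality in \eqref{eq:phi} is
\[
2+(\sigma-t)+3\sum_{l<j}B_l<B_j ,
\]
by \eqref{eq:order} and \eqref{eq:B}. Distinct options differ by at least $2B_j$ in the maximum norm. So, for each value of $b$, at most one option satisfies the new inequality. If one does, then the old inequality holds as well, because $|\zeta_j|_\infty\le3B_j$. Thus the $4^n$ new probabilities sum to at most the old probability. The prefactor grows by the factor $4^n$, and (R3) follows.

At $t=\sigma$ we have $h=0$ and $b$ is determined. So \eqref{eq:near} gives $\phi_{i,\sigma}=1$, which proves (R4).

Lemma~\ref{lem:select} now applies. Since $T_J\le4^J\le CN^{1/(n-1)}$ and $w_J\le(J+1)^2$, the proposition follows from \eqref{eq:boundsA}.
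\end{proof}

\begin{remark}
The rule is deterministic, and it uses neither obstacle velocities nor predictions. The probability in \eqref{eq:phi} is a product over the $n$ coordinates, and each factor is an average over at most $16^{J+1}$ cases. For fixed $n$, each decision therefore takes polynomially many arithmetic operations in $N$.
\end{remark}

\subsection{STT Center with Reduced Speed}
In \eqref{eq:boundsA} the speeds of the levels add. If each level is orthogonal to the velocity produced by the coarser levels, then only their squares add.

\begin{proposition}\label{prop:C}
For every $\varepsilon>0$ and $N\ge1$ there is a generator with
\[
R\le C_\varepsilon N^{1/(n-1)+\varepsilon},\qquad W\le C_\varepsilon\sqrt{\log(2N)},\qquad A\le C_\varepsilon .
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: construction.} The integers $K\ge2$ and $J\ge0$ are chosen in Step 4. The constants $C$ do not depend on them. Put
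\[
T_j=K^j,\qquad\rho=6\sqrt n+3,\qquad w=C_2K\sqrt{J+1},
\]
where $C_2\ge8\rho$ is a large constant. Let $Y_{J+1}$ move with speed $w$ on a circle of radius $w^2T_J$ centered at the origin, so that $|\ddot Y_{J+1}|=1/T_J$.

At decision $(j,k)$ the vector $p_{j,k}=\dot Y_{j+1}(t_{j,k})$ is known. Pick orthonormal vectors $e_1,\dots,e_{n-1}$ orthogonal to it, by a fixed rule that depends only on $p_{j,k}$. The options are the \emph{labels} $q\in[1;K]^{n-1}$, and label $q$ gives $\xi_{j,k}=T_j\sum_lq_le_l$. Thus $Y_j$ depends only on labels of level at least $j$.

\textbf{Step 2: bounds.} We have $|y_j|\le3\sqrt nKT_j$, $|\dot y_j|\le CK$ and $|\ddot y_j|\le CK/T_j$. Summing over levels gives
\begin{equation}\label{eq:boundsC}
|y-Y_j|\le6\sqrt n\,T_j,\qquad|\ddot Y_{j+1}|\le C/T_j,\qquad|y|\le Cw^2T_J,\qquad|\ddot y|\le CK .
\end{equation}
In particular, $|\dot Y_{j+1}-p_{j,k}|\le C$ on $[t_{j,k},t_{j,k}+3T_j]$, which contains the support of the $k$-th term of $y_j$. Since $\xi_{j,k}\perp p_{j,k}$, it follows that $|\dot Y_{j+1}\cdot\dot y_j|\le CK$. Hence
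\[
\big||\dot Y_j|^2-|\dot Y_{j+1}|^2\big|\le CK^2,\qquad\text{and so}\qquad\big||\dot Y_j|^2-w^2\big|\le CK^2(J+1).
\]
For large $C_2$ this gives $w/2\le|\dot Y_j|\le2w$ for all $j$. It also gives $|\dot Y_j-p_{j,k}|\le CK\le w/4$ on $I_{j,k}$. With $e=p_{j,k}/|p_{j,k}|$, we obtain for $t,t'\in I_{j,k}$
\begin{equation}\label{eq:graph}
\tfrac w4|t-t'|\le\big|e\cdot(Y_j(t)-Y_j(t'))\big|\le|Y_j(t)-Y_j(t')|\le2w|t-t'| .
\end{equation}

\textbf{Step 3: one pursuing point.} Fix any history up to just before decision $(J,m)$, and let all open labels be independent and uniform. A \emph{response} is a $1$-Lipschitz motion $o$ from a given current position whose position at each time depends only on the labels chosen before that time. We claim that every response satisfies
\begin{equation}\label{eq:hit}
\mathbb P(o\text{ hits }y\text{ during }I_{J,m})\le(2C_3K^{1-n})^{J+1},\qquad C_3=(18\rho+1)^{n-1}.
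\end{equation}
Only finitely many labels affect this event.

Call $t\in I_{J,m}$ \emph{$j$-exposed} if
\[
|Y_l(t)-o(\theta_l(t))|\le\rho T_l\qquad\text{for all }l\in[j;J].
\]
Every such $t$ is $(J+1)$-exposed. By \eqref{eq:order} and \eqref{eq:boundsC}, the time of a hit is $0$-exposed. Among the level-$j$ windows in $I_{J,m}$, let $X_j$ count those that contain a $j$-exposed time, and let $X_j'$ count those that contain a $(j+1)$-exposed time. Then $X_J'=1$.

Let $j\ge1$. By \eqref{eq:graph}, two $j$-exposed times in the same level-$j$ window differ by at most $8\rho T_j/w\le T_{j-1}$. So the $j$-exposed times in that window meet at most two windows of level $j-1$. Hence
\begin{equation}\label{eq:branch}
X_{j-1}'\le2X_j .
\end{equation}

Now let $j\ge0$, fix $I_{j,k}\subset I_{J,m}$, and condition on all labels except that of decision $(j,k)$. This determines the paths $Y_l$ for $l>j$, the path $Z=Y_j-\xi_{j,k}$ on $I_{j,k}$, and the motion $o$ up to time $t_{j,k}$. By \eqref{eq:order}, it therefore determines whether $I_{j,k}$ contains a $(j+1)$-exposed time.

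Suppose that options $\xi$ and $\xi'$ produce $j$-exposed times $t$ and $t'$ in $I_{j,k}$, respectively. Both $Z(t)+\xi$ and $Z(t')+\xi'$ lie within $\rho T_j$ of the same point $o(t_{j,k})$, so
\[
|Z(t)-Z(t')+\xi-\xi'|\le2\rho T_j .
\]
The path $Z$ satisfies \eqref{eq:graph}, and $e\perp\xi-\xi'$. Taking the component along $e$ gives $|t-t'|\le8\rho T_j/w$. Hence $|Z(t)-Z(t')|\le16\rho T_j$ and $|\xi-\xi'|\le18\rho T_j$. So at most $C_3$ of the $K^{n-1}$ labels produce a $j$-exposed time in $I_{j,k}$. Summing over $k$ gives
\[
\mathbb EX_j\le C_3K^{1-n}\,\mathbb EX_j' .
\]
Together with \eqref{eq:branch}, this bounds $\mathbb EX_0$ by the right side of \eqref{eq:hit} and proves the claim.

\textbf{Step 4: risks and parameters.} Define $\beta<n-1$ by $1/\beta=1/(n-1)+\varepsilon/2$. Choose $K=K(n,\varepsilon)$ with $2C_3K^{1-n}\le K^{-\beta}$. Let $J\ge0$ be the least integer with $K^{\beta(J+1)}\ge8N$.

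At an instant $t$, let $P_i$ be the supremum, over responses from $o_i(t)$, of the probability of a hit during $I_{J,m}\cap[t,\infty)$ when the open labels are independent and uniform. Put $\Phi_m=\sum_iP_i$. Then (R1) follows from \eqref{eq:hit}. Property (R2) holds because a response may begin by following any prescribed $1$-Lipschitz motion. Property (R3) holds because a response may continue differently for each option. Property (R4) holds because $P_i=1$ when point $i$ hits $y$.

By Lemma~\ref{lem:select}, the path $y$ is not hit at any $t\ge T_J$. Let $R=Cw^2T_J$ be the bound on $|y|$ in \eqref{eq:boundsC}, with $C\ge1$. To start from rest, we output $\chi(\min\{t/R-1,0\})\,y(t)$, which equals $y(t)$ for $t\ge R$. Its speed is at most $2w+C$, and its acceleration is at most $CK$. Since $T_J\le(8N)^{1/\beta}$ and $w^2\le C_\varepsilon\log(2N)$, the stated bounds follow.
\end{proof}

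\subsection{Theoretical Guarantee of FT-RAS Satisfaction}
We return to the original units and the lengths \eqref{eq:L}.

\begin{theorem}\label{thm:tube}
Let $D=\min(d_S,d_T)$ and $\varepsilon>0$. For sufficiently large constants $C$ and $C_\varepsilon$, suppose that either
\begin{align}
&D\ge CL&&\text{and}\qquad\bar v\ge C\sqrt{a\ell}\,\log^2(2N),\qquad\text{or}\label{eq:condA}\\
&D\ge C_\varepsilon N^\varepsilon L&&\text{and}\qquad\bar v\ge C_\varepsilon\sqrt{a\ell\log(2N)}.\label{eq:condC}
\end{align}
Then there is an $(a,\bar v)$-strategy $\cen$ such that, for every admissible obstacle motion, the tube $\Gamma(t)=\B(\cen(t),\ell)$ satisfies
\begin{itemize}
\item[(i)] $\Gamma(t)\cap\U(t)=\emptyset$ for all $t\ge0$;
\item[(ii)] $\Gamma(t)\subset\B(\eta,d_T)$ for all $t\ge t_c:=|\eta-s|/\sqrt{a\ell}+2\sqrt{\ell/a}$.
\end{itemize}
\end{theorem}

\begin{proof}
On the boundary sphere of obstacle $i$, choose at most $C(1+(r_i/\ell)^{n-1})$ marker points such that every point of the sphere is within $\ell$ of a marker. Let the markers translate with the obstacle. By \eqref{eq:L}, there are at most $CN$ markers $z_\nu(t)$ in total. Take an $(R,W,A)$-generator for this number of points, from Proposition~\ref{prop:A} in case \eqref{eq:condA} and from Proposition~\ref{prop:C} in case \eqref{eq:condC}.

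Put $u=\sqrt{a\ell}\ge v_o$ and $\Lambda=8A\ell$. Let $\gamma$ be the fastest straight rest-to-rest motion from $s$ to $\eta$ with $|\dot\gamma|\le u$ and $|\ddot\gamma|\le a/2$. It arrives by time $|\eta-s|/u+2u/a=t_c$ and then remains at $\eta$. In the time variable $\hat t=2ut/\Lambda$, the points $(z_\nu-\gamma)/\Lambda$ are $1$-Lipschitz. Apply the generator to them and set
\[
\cen(t)=\gamma(t)+\Lambda\,y(2ut/\Lambda).
\]
This rule is causal, it starts at rest at $s$, and
\[
|\dot\cen|\le u(1+2W),\qquad|\ddot\cen|\le a/2+4u^2A/\Lambda=a .
\]
The hypotheses give $u(1+2W)\le\bar v$ and $D\ge3\Lambda R$.

(i) For $t\le\Lambda R/(2u)$ we have $|\cen(t)-s|\le3\Lambda R/2$, and each obstacle has moved by at most $\Lambda R/2$. So the distance from $\cen(t)$ to $\U(t)$ is at least $\Lambda R>\ell$. At all later times, $|\cen-z_\nu|>\Lambda\ge2\ell$ for every marker. Then $\cen$ is farther than $\ell$ from every boundary sphere, and by continuity it remains outside the obstacles.

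(ii) For $t\ge t_c$, every point of $\Gamma(t)$ is within $\Lambda R+\ell\le D$ of $\eta$.
\end{proof}

\section{Controller Synthesis}
\subsection{Control Design}
Let $\cen$ be given by Theorem~\ref{thm:tube}, with $\bar v<\infty$. As in \cite{UDJ}, let $\Psi:\R\to[-1,1]$ be smooth and nondecreasing, with $\Psi(0)=0$ and $\Psi(\pm1)=\pm1$. Fix a gain $\omega>0$ and define
\begin{equation}\label{eq:control}
e_x=x-\cen,\qquad e_v=\dot e_x+\omega e_x,\qquad\tau_k=-\bar\tau_k\,\Psi(e_{v,k}/\rho_v).
\end{equation}
This law respects the input limits by construction. The width $\rho_v$ is specified below.

\subsection{Feasibility Condition}
We require that, for some known $\mu>0$,
\begin{equation}\label{eq:feas}
\big|[M(x)\alpha+V(x,p)+G(x)-d(t)]_k\big|\le\bar\tau_k-\mu\qquad\text{for all }k,x,t,\ |\alpha|\le a,\ |p|\le2\bar v .
\end{equation}
Upper bounds on $M,V,G$ and $d$ suffice to verify this offline. Choose $\delta>0$ and $\rho_v$ such that
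\begin{equation}\label{eq:gains}
\delta\le\min\{\omega\ell,\bar v/2\},\qquad\delta(2\omega\overline m+m'\bar v)\le\frac\mu2,\qquad
\rho_v=\frac{\mu\delta\sqrt{\underline m/\overline m}}{4\sum_k\bar\tau_k}.
\end{equation}

\begin{theorem}\label{thm:EL}
Suppose that Assumption~\ref{ass:M}, condition \eqref{eq:feas}, and one of \eqref{eq:condA} and \eqref{eq:condC} hold. Let $x(0)=s$ and $\dot x(0)=0$. Under \eqref{eq:control} and \eqref{eq:gains}, the solution of \eqref{eq:EL} exists and lies in $\Gamma(t)$ for all $t\ge0$. Hence it satisfies the FT-RAS task for every admissible obstacle motion, and it remains in the target from time $t_c$ on.
\end{theorem}

\begin{proof}
We have $e_x(0)=e_v(0)=0$. Consider the maximal initial interval on which the solution exists and $|e_v|\le\delta$. There, $\dot e_x=-\omega e_x+e_v$ gives
\[
|e_x|\le\delta/\omega\le\ell,\qquad|\dot e_x|\le2\delta,\qquad|\dot x|\le2\bar v .
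\]
Put $f=M\ddot\cen+V+G-d$. Then $|f_k|\le\bar\tau_k-\mu$ by \eqref{eq:feas}, and $M\dot e_v=\tau-f+\omega M\dot e_x$. Since $z\Psi(z/\rho_v)\ge|z|-\rho_v$ for real $z$,
\[
e_v^\top(\tau-f)\le\rho_v\sum_k\bar\tau_k-\mu|e_v| .
\]
Let $E=\frac12e_v^\top Me_v$ and $\delta_0=\frac\delta2\sqrt{\underline m/\overline m}$. By \eqref{eq:gains},
\[
\dot E=e_v^\top(\tau-f)+e_v^\top\big(\omega M\dot e_x+\tfrac12\dot Me_v\big)\le\frac\mu2\,(\delta_0-|e_v|).
\]
So $E$ cannot exceed $\overline m\delta_0^2/2$, and therefore $|e_v|\le\delta/2$. The bound $\delta$ is never reached, and the state is bounded on bounded time intervals. The interval is thus $[0,\infty)$, and Theorem~\ref{thm:tube} completes the proof.
\end{proof}

\section{Necessity of the Feasibility Conditions}
The bounds in this section apply to all strategies, whether or not they use tubes.

\subsection{Bounded Acceleration}
For a path with $|\ddot x|\le a$, put $t_*=v_o/a$ and define the look-ahead point $z=x+t_*\dot x$. The next lemma is a form of the classical zero-effort-miss argument.

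\begin{lemma}\label{lem:capture}
If $|z(t_0)-o_i(t_0)|\le\ell_i/4$, then against any $(a,\infty)$-strategy the motion of obstacle $i$ can be continued from time $t_0$ so that $x(t_0+t_*)\in\U(t_0+t_*)$.
\end{lemma}

\begin{proof}
Shift time so that $t_0=0$, and put $Z(t)=x(t)+(t_*-t)\dot x(t)$ on $[0,t_*]$. Then $Z(0)=z(0)$, $Z(t_*)=x(t_*)$ and $|\dot Z|\le v_o-at$.

Choose a delay $\Delta\in(0,t_*/4]$ with $a\Delta^2\le r_i$. Since $\frac a2(t_*-\Delta)^2\ge v_o^2/(4a)$, there is a vector $b$ with $|b|\le1$ and
\[
\big|o_i(0)+\tfrac a2(t_*-\Delta)^2b-z(0)\big|\le r_i/4 .
\]
The obstacle rests during $[0,\Delta]$ and then follows
\[
o_i(t+\Delta)=o_i(0)+Z(t)-Z(0)+\tfrac a2t^2b,\qquad0\le t\le t_*-\Delta .
\]
The other obstacles rest. Because of the delay, causality defines this motion successively on intervals of length $\Delta$. Its speed is at most $(v_o-at)+at=v_o$. Finally,
\[
|o_i(t_*)-x(t_*)|\le r_i/4+|Z(t_*)-Z(t_*-\Delta)|\le r_i/4+a\Delta^2/2<r_i .\qedhere
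\]
\end{proof}

\begin{theorem}\label{thm:acc}
There is $c_1=c_1(n)>0$ such that no $(a,\infty)$-strategy succeeds if $d_T\le c_1L$. The same is true if $d_S+\max_ir_i\le c_1L$.
\end{theorem}

\begin{proof}
Let $\Sigma$ be the sphere of radius $c_0L$ about the origin. We first show that, for small $c_0=c_0(n)\in(0,1)$, there are points $q_i\in\Sigma$ with $\Sigma\subset\bigcup_i\B(q_i,\ell_i/4)$.

Order the obstacles so that $\ell_1\ge\dots\ge\ell_N$. Choose each $q_i$ in turn at a point of $\Sigma$ that is not yet covered, or arbitrarily if there is none. Suppose that $\Sigma$ is not covered at the end. Then $\ell_1/4<2c_0L$, and $|q_i-q_k|>\ell_i/4\ge(\ell_i+\ell_k)/8$ for $i<k$. So the caps $\Sigma\cap\B(q_i,\ell_i/8)$ are disjoint and have areas at least $\ell_i^{\,n-1}/C$. This gives $L^{n-1}\le C(c_0L)^{n-1}$, which is false for small $c_0$.

A \emph{contraction} to a point $P$ is the motion $o_i=P+\lambda q_i$, where $\lambda$ decreases from $1$ to $0$ at rate $v_o/(c_0L)$. Suppose that $|z-P|\le c_0L$ when a contraction begins. By continuity, $|z-P|=\lambda c_0L$ at some time $t_0$ during the contraction. Then $|z(t_0)-o_i(t_0)|\le\ell_i/4$ for some $i$. By Lemma~\ref{lem:capture} and causality, changing the motion after $t_0$ defeats the strategy.

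Put $c_1=c_0^2/9$. If $d_S+\max_ir_i\le c_1L$, then a contraction to $s$ that starts at time $0$ is admissible. Since $z(0)=s$, the strategy is defeated.

If $d_T\le c_1L$, let the obstacles travel from any admissible initial positions to the points $\eta+q_i$. They then contract to $\eta$ and expand again, forever. Against this motion, a successful strategy eventually stays in $\B(\eta,d_T)$. From then on, Taylor's formula gives $|\dot x|\Delta\le2d_T+a\Delta^2/2$ for all $\Delta>0$, so $|\dot x|\le2\sqrt{ad_T}$. Since $v_o^2/a\le L$,
\[
|z-\eta|\le d_T+2\sqrt{d_TL}\le c_0L .
\]
The argument above applies to the next contraction and gives a contradiction.
\end{proof}

\subsection{Bounded Speed}
\begin{theorem}\label{thm:speed}
Let all radii equal $r$. For every $\varepsilon\in(0,1)$ there are $c_\varepsilon>0$ and $N_\varepsilon$ with the following property. If
\[
N\ge N_\varepsilon,\qquad\bar v\le c_\varepsilon v_o\sqrt{\log N},\qquad d_T\le rN^{1-\varepsilon},
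\]
then no $(a,\bar v)$-strategy succeeds, whatever $a$ and $d_S$ are.
\end{theorem}

\begin{proof}
Choose units with $r=v_o=1$. Put $D=N^{1-\varepsilon}$, let $J$ be the least integer with $2^J\ge3D$, and put $H=2^{J+2}\le24D$. Define
\[
\mathcal G=\Big\{g=(g_0,\dots,g_J)\in(\Z^n)^{J+1}:\ \sum_j|g_j|^2\le288n\bar v^2\Big\}.
\]
We assign one obstacle to each pair $(\sigma,g)$, where $\sigma\in(H/2,H]$ is an integer and $g\in\mathcal G$. Any remaining obstacles rest far away.

\textbf{Step 1: there are enough obstacles.} Integers satisfy $|k|\le k^2$. So for $0<\vartheta<1$,
\[
|\mathcal G|\le\vartheta^{-288n\bar v^2}\Big(\sum_{k\in\Z}\vartheta^{|k|}\Big)^{n(J+1)}
=\vartheta^{-288n\bar v^2}\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^{n(J+1)}.
\]
Fix $\vartheta$ so that $(\frac{1+\vartheta}{1-\vartheta})^n\le2^{\varepsilon/3}$. The second factor is then at most $(12N)^{\varepsilon/3}$. For small $c_\varepsilon$, the first factor is at most $N^{\varepsilon/3}$. The number of pairs is therefore at most $144N^{1-\varepsilon/3}$, which is at most $N$ for large $N$.

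\textbf{Step 2: the obstacle motion.} The assigned obstacles gather at $\eta$ and play a round of duration $H$. They then return to $\eta$ and repeat, forever. Measure time from the start of a round. For $j=J,\dots,0$, obstacle $(\sigma,g)$ computes at time $\sigma-2^j$ the point
\[
Q_j=2x(\sigma-2^j)-x(\sigma-2^{j+1})+\frac{2^j}{3\sqrt n}\,g_j .
\]
During $[\sigma-2^j,\sigma-2^{j-1}]$ it moves straight toward $Q_j$ at unit speed, stopping if it arrives. At all other times in the round it rests. Each round uses finitely many past observations, so the motion is well defined against any strategy.

\textbf{Step 3: one obstacle hits.} If the strategy succeeds, there is a round throughout which $|x-\eta|\le D$. Extend the path in this round to $\R$ by its endpoint values. For $t\in\Z$ and $j\ge0$, put
\[
u_j(t)=\frac{x(t)-x(t-2^j)}{2^j},\qquad\Delta_j(t)=u_j(t)-u_j(t-2^j),\qquad E_j=\sum_{t\in\Z}|u_j(t)|^2 .
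\]
Since $2u_{j+1}(t)=u_j(t)+u_j(t-2^j)$, the parallelogram law gives $\sum_t|\Delta_j(t)|^2=4(E_j-E_{j+1})$. Hence
\[
\sum_{t\in\Z}\sum_{j=0}^J|\Delta_j(t)|^2\le4E_0\le4\bar v^2H .
\]
Some integer $\sigma\in(H/2,H]$ therefore has $\sum_{j=0}^J|\Delta_j(\sigma)|^2\le8\bar v^2$.

Let $g_j$ be a nearest integer vector to $3\sqrt n\,\Delta_j(\sigma)$. Rounding at most doubles the absolute value of each coordinate, so $g\in\mathcal G$. We have the identity
\[
x(\sigma)=2x(\sigma-2^j)-x(\sigma-2^{j+1})+2^j\Delta_j(\sigma).
\]
Thus the points $Q_j$ of obstacle $(\sigma,g)$ satisfy $|Q_j-x(\sigma)|\le2^j/6$. It follows that
\[
|Q_J-\eta|\le D+2^J/6\le2^{J-1},\qquad|Q_j-Q_{j+1}|\le2^{j-1}\quad(j<J).
\]
So this obstacle reaches every $Q_j$ in time. At time $\sigma$ it is at $Q_0$, within $1/6$ of $x(\sigma)$. This is a collision.
\end{proof}

\subsection{The Critical Margin}
We can now answer Problem~\ref{prob}.

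\begin{theorem}\label{thm:main}
Let $n\ge2$.
\begin{itemize}
\item[(i)] There is $C=C(n)$ such that, for all $N$, $r_1,\dots,r_N$, $v_o$ and $a$, and for all $\bar v\ge C\sqrt{a\ell}\log^2(2N)$,
\[
C^{-1}L\le D^*(a,\bar v)\le CL,\qquad L=\Big(\sum_{i=1}^N\big(r_i+v_o^2/a\big)^{n-1}\Big)^{1/(n-1)} .
\]
The lower bound holds for every $\bar v$.
\item[(ii)] Let all radii equal $r$. Fix $r,v_o,a$ and let $N\to\infty$, with speed limit $\bar v_N$. Then
\[
\begin{aligned}
D^*(a,\bar v_N)&=N^{1/(n-1)+o(1)}&&\text{if }\bar v_N/\sqrt{\log N}\to\infty,\\
D^*(a,\bar v_N)&\ge N^{1-o(1)}&&\text{if }\bar v_N/\sqrt{\log N}\to0 .
\end{aligned}
\]
\end{itemize}
\end{theorem}

\begin{proof}
The tube center in Theorem~\ref{thm:tube} is itself a successful strategy. So (i) follows from case \eqref{eq:condA} and Theorem~\ref{thm:acc}. In (ii), $\ell$ is fixed and $L=\ell N^{1/(n-1)}$. The first line follows from case \eqref{eq:condC} and Theorem~\ref{thm:acc}, and the second from Theorem~\ref{thm:speed}, since $\varepsilon$ is arbitrary.
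\end{proof}

\section{Case Study and Comparison}
\subsection{A Force-Limited Vehicle}
Consider $m\ddot x=\tau+d$ with $|\tau|_\infty\le\bar\tau$ and $|d|_\infty\le\bar\tau/2$, among $N$ obstacles of radius $r$, with $d_S=d_T=D$. Condition \eqref{eq:feas} holds with $a=\bar\tau/(4m)$, $\mu=\bar\tau/4$ and any $\bar v$. Conversely, when $d=0$ every causal controller produces paths with $|\ddot x|\le\sqrt n\,\bar\tau/m$.

Suppose that $D\ge CrN^{1/(n-1)}$ for a large constant $C$. By Theorem~\ref{thm:acc}, a margin of this order is needed for any force limit. Theorems~\ref{thm:EL} and~\ref{thm:acc} then show that the least force limit that guarantees the task is, up to a factor depending only on $n$,
\[
\frac{m\,v_o^2}{D}\,N^{1/(n-1)} .
\]
In three dimensions, the required force grows as the square root of the number of obstacles.

\subsection{Comparison with the Existing STT Framework}
Table~\ref{tab} summarizes the differences from \cite{UDJ}. The weaker assumptions on the environment have a cost: our tube is selected by a finite search, and its center keeps moving inside the target.

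\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
& STT of \cite{UDJ} & This paper\\
\midrule
Obstacle separation & required & not required\\
Obstacles eventually leave the tube & required & not required\\
Arrival time & depends on the obstacles & known in advance\\
Feasibility condition & sufficient & margin optimal up to $C(n)$ for given $a$\\
Tube center & closed-form dynamics & finite search at each decision\\
\bottomrule
\end{tabular}
\caption{The two input-constrained STT designs. The last column refers to case \eqref{eq:condA}.}
\label{tab}
\end{table}

\section{Conclusion and Future Work}
We determined, up to a factor depending only on the dimension, the margin that an acceleration-limited robot with a polylogarithmic speed allowance needs in order to reach a target and stay there among arbitrary speed-limited balls. A saturated model-free controller realizes this margin on unknown Euler--Lagrange systems that satisfy Assumption~\ref{ass:M} and \eqref{eq:feas}. For identical obstacles and $n\ge3$, the threshold speed for the optimal exponent has order $\sqrt{\log N}$.

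Several questions remain. The constants are large and have not been optimized, and no efficiency is claimed for the rule of Proposition~\ref{prop:C}. For $n\ge3$, the least speed that gives the optimal margin up to a \emph{constant} factor lies between the orders $\sqrt{\log N}$ and $\log^2N$, and we have not determined it. Individual obstacle speed limits and underactuated systems are also left open.

\end{document}
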